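# A Compact Linear Program Implies All Odd Cycle Inequalities of the Set Packing Relaxation of the Acyclic Subdigraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the *set packing relaxation* of the acyclic subdigraph problem due to Borndörfer and Weismantel, whose conflict graph has a node for every acyclic arc set. Their separation algorithm treats odd cycles in which each arc set is a single diwalk. We remove this restriction. For digraphs on $n$ nodes, one explicit linear program of size $O(n^6)$ implies all odd cycle inequalities, so a superclass of them can be separated in polynomial time. The program uses disjunctions on the order of three nodes, and two nodes do not suffice. We also show that, unless $\mathcal P=\mathcal{NP}$, no superclass of the Möbius ladder inequalities in their original 0/1 form, with arc repetition allowed, can be separated in polynomial time.

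**Mathematics Subject Classification (MSC 2020).** 90C10, 90C57

## 1 Introduction

This paper concerns the separation of *odd cycle inequalities* for the acyclic subdigraph polytope.

The *acyclic subdigraph problem* (ASP) asks for a heaviest set of arcs without a dicycle. Borndörfer & Weismantel [2000] relax it to a set packing problem on a conflict graph $\mathfrak G$. The nodes of $\mathfrak G$ are all acyclic arc sets, and two of them are adjacent if their union contains a dicycle. Each odd cycle of $\mathfrak G$ yields a valid inequality, but $\mathfrak G$ is exponentially large, and the usual odd cycle separation routine cannot be run on it. Their main separation result, Theorem 3.3, handles the case in which every arc set on the cycle is a single diwalk. This covers the Möbius ladders of Grötschel, Jünger & Reinelt [1985] that have no arc repetition.

That theorem has two restrictions, one to diwalks and one to ladders without repetition. We remove the first and show that the second cannot be dropped.

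- **All odd cycles.** Every odd cycle inequality of $\mathfrak G$ follows from the dicycle inequalities and a disjunction on the order of three nodes. The length of the cycle and the shape of its arc sets are arbitrary. Hence a linear program of size $O(n^6)$ implies all these inequalities, and a superclass can be separated in polynomial time (Theorem 3.6, Corollary 3.7).
- **Three nodes are needed.** Disjunctions on two nodes already give all odd cycle of diwalk inequalities and all simple lift-and-project cuts of the dicycle relaxation. For every $n\ge78$, all two-node disjunctions together fail to imply some odd cycle inequality of $\mathfrak G$ (Proposition 4.1, Theorem 4.2).
- **Arc repetition is hard.** Unless $\mathcal P=\mathcal{NP}$, no class of valid inequalities containing all the original 0/1 Möbius ladder inequalities can be separated in polynomial time (Theorem 5.2).

The difficulty in the first result is that successive dicycles along an odd cycle may share arbitrarily many separate paths, so there is no short list of endpoints to enumerate. We show that the only essential pattern of such overlaps is a grid on a torus, and we construct explicit packings of diwalks in these grids.

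Section 2 fixes notation and recalls earlier approaches. Section 3 proves the separation theorem, Section 4 compares it with two-node disjunctions, and Section 5 treats arc repetition.

## 2 Terminology

Let $D_n=(V,A)$ be the complete digraph on $n\ge3$ nodes, and let $P_{\rm ASP}$ be the convex hull of the incidence vectors of its acyclic arc sets. For $x\in\mathbb R^A$ we always write $y:=\mathbf 1-x$. A diwalk has at least one arc unless stated otherwise. The vector $\chi^W$ counts how often a diwalk or arc set $W$ uses each arc, and $y(W):=y^{\rm T}\chi^W$ is its *length*. The *dicycle relaxation* is

$$Q:=\{x\in[0,1]^A: y(C)\ge1\text{ for all dicycles }C\}.$$

For $x\in Q$, every closed diwalk has length at least one.

Throughout, $k\ge1$ and $K:=2k+1$. Indices along a cycle are taken modulo $K$. Let $F_0,\dots,F_{2k}\subseteq A$ be arc sets such that each $F_{i-1}\cup F_i$ contains a dicycle. The associated *odd cycle inequality* is

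$$\sum_{i=0}^{2k}y(F_i)\ge k+1. \tag{1}$$

The set packing relaxation gives a node $F$ of $\mathfrak G$ the value $\pi_F(x)=1-y(F)$, so (1) reads $\sum_i\pi_{F_i}(x)\le k$. Thus (1) includes the inequalities of all odd cycles of $\mathfrak G$. We do not need the sets $F_i$ to be acyclic or distinct.

Suppose that, for each $i$, a closed diwalk $C_i$ consists of a diwalk $P_{i-1}$, a connecting diwalk, a diwalk $P_i$, and a second connecting diwalk, where single pieces may be empty. The *odd cycle of diwalk inequality* is $\sum_i(y(C_i)-y(P_i))\ge k+1$. It follows from $y\ge0$ and (1), taking for $F_i$ the arcs of the diwalk that remains when $P_i$ is cut out of $C_i$.

The first of the following results is the one we improve. The other two are tools.

**2.1 Theorem (Borndörfer & Weismantel [2000, Theorem 3.3])**
*For rational $x\in Q$, the odd cycle of diwalk inequalities can be separated in polynomial time.*

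**2.2 Theorem (Balas [1998])**
*The convex hull of finitely many non-empty polytopes $\{z:B_jz\le b_j\}$ consists of the sums $\sum_jz_j$ with $B_jz_j\le\lambda_jb_j$, $\lambda\ge0$, and $\sum_j\lambda_j=1$.*

**2.3 Theorem (Grötschel, Lovász & Schrijver [1988, Theorem 3.2.1 and its proof])**
*Let $X\subseteq[0,1]^A$ be a polytope and $\nu>0$ rational. Suppose that a polynomial time routine, given a rational point, either accepts it or cuts it off by an inequality valid for $X$. Then the ellipsoid method finds an accepted point or establishes $\operatorname{vol}(X)\le\nu$, in time polynomial in $|A|$ and the encoding length of $\nu$.*

Three further approaches are related to ours.

**Parity Arguments.** Müller & Schulz [1995] and Caprara & Fischetti [1996] separate large classes of Möbius ladder inequalities for the linear ordering polytope. For the ASP, the latter authors use $\{0,\frac12\}$-Chvátal-Gomory cuts from a weakening of polynomially many dicycle inequalities, such as those of bounded length.

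**Disjunctive Cuts.** Lovász & Schrijver [1991] obtain the odd cycle inequalities of an explicitly given graph from disjunctions on one variable. Letchford [2001] derives facets of several polytopes, among them $P_{\rm ASP}$ and the linear ordering polytope, from simple disjunctions, and thereby obtains polynomial separation algorithms. We follow this strategy. Our contribution is the structural result that makes it apply to all of (1).

**Bounded Pitch.** Bienstock & Zuckerberg [2004] and Fiorini, Huynh & Weltge [2021] construct relaxations of covering problems that satisfy all valid inequalities of a given pitch. For 0/1 coefficients, the pitch is the right hand side. Their size bounds grow exponentially with the pitch, whereas $k$ is unbounded in (1).

## 3 Odd Cycles of Arbitrary Arc Sets

In this section we derive every inequality (1) from a disjunction on three nodes. We first define the relaxation, then reduce (1) to a toroidal grid, and finally pack diwalks in that grid.

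### 3.1 Disjunctions on Few Nodes

For $u,v\in V$ let

$$Q_{uv}:=\{x\in Q:y(W)\ge1\text{ for all diwalks }W\text{ from }u\text{ to }v\}.$$

In particular, $Q_{uu}=Q$. For a linear order $\prec$ on a set $U\subseteq V$, let $Q_\prec$ be the intersection of the sets $Q_{vu}$ with $u\prec v$. Put

$$H_U:=\operatorname{conv}\bigcup_{\prec\text{ on }U}Q_\prec,\qquad R_t:=\bigcap_{|U|=t}H_U\quad(t=2,3).$$

A *$t$-node inequality* is an inequality that is valid for some $H_U$ with $|U|=t$.

**3.1 Lemma (Three-Node Relaxation)**
*Every $H_U$ contains $P_{\rm ASP}$. The set $R_3$ is the projection of an explicit linear system with $O(n^6)$ variables and constraints, and the 3-node inequalities can be separated in polynomial time.*

**Proof.** The incidence vector of an acyclic arc set lies in $Q_\prec$ if $\prec$ is the restriction of a topological order. This proves the first claim.

The polytope $Q_\prec$ is the projection of the system

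$$\begin{aligned}
&0\le x\le\mathbf 1,\qquad 0\le d_{uv}\le2\quad(u,v\in V),\\
&d_{uv}\le y_{uv}\quad(uv\in A),\qquad d_{uw}\le d_{uv}+y_{vw}\quad(u\in V,\ vw\in A),\\
&d_{uu}\ge1\quad(u\in V),\qquad d_{vu}\ge1\quad(u\prec v).
\end{aligned}$$

Indeed, the second line makes $d_{uv}$ a lower bound on the length of every diwalk from $u$ to $v$. Conversely, for $x\in Q_\prec$ the shortest such lengths solve the system.

By Theorem 2.2, each of the $\binom n3$ sets $H_U$ with $|U|=3$ is the projection of a system of size $O(n^3)$. Linear programming decides whether $x\in H_U$. If not, the Farkas multipliers give an inequality that is valid for $H_U$ and violated by $x$. □

### 3.2 Reduction to Toroidal Grids

A *ring* consists of closed diwalks $C_0,\dots,C_{2k}$ in $D_n$ and disjoint sets $J_0,\dots,J_{2k}$ of *junctions*. A junction in $J_i$ is a diwalk together with one marked occurrence in $C_i$ and one in $C_{i+1}$. Different marked occurrences in the same closed diwalk occupy disjoint arc positions. The possibly empty parts of $C_i$ between successive junctions are called *links*. Apart from the markings, nodes and arcs of $D_n$ may repeat freely.

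The *weight* of the ring counts each junction only once:

$$c:=\sum_i\chi^{C_i}-\sum_i\sum_{a\in J_i}\chi^a.$$

For $m\ge1$ and odd $s$, let $\Lambda$ be the lattice generated by $(0,2m)$ and $(K,s)$, and let

$$\Gamma:=\{(i,h)\in\mathbb Z^2:i+h\text{ even}\}/\Lambda.$$

This group has $mK$ elements. The *toroidal grid* $T(m,s)$ has node set $\Gamma$ and arcs from each $p$ to $p+r$ and $p+l$, where $r:=(1,1)$ and $l:=(-1,1)$. A ring has *shape* $T(m,s)$ if its junctions, taken as nodes, and its links, taken as arcs, form a copy of $T(m,s)$.

**3.2 Lemma (Reduction)**
*Every inequality (1) that is not valid for $Q$ admits a ring of weight $c\le\sum_i\chi^{F_i}$ and shape $T(m,s)$, for some $m$ and some odd $s$ with $1\le s\le m$.*

**Proof.** Choose dicycles $C_i\subseteq F_{i-1}\cup F_i$, and partition $C_i$ into $C_i^-\subseteq F_{i-1}$ and $C_i^+\subseteq F_i$. Make each arc of $C_i^+\cap C_{i+1}^-$ a junction in $J_i$. This gives a ring of weight

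$$\sum_i\chi^{C_i^+\cup C_{i+1}^-}\le\sum_i\chi^{F_i}.$$

Among all rings of weight $c\le\sum_i\chi^{F_i}$, take one with the fewest junctions. By assumption, $c^{\rm T}y\ge k+1$ is not valid for $Q$.

(i) *No $J_i$ is empty.* Suppose that $J_{2k}=\emptyset$, say. Then no junction belongs to two of $C_0,C_2,\dots,C_{2k}$. The incidence vectors of these $k+1$ closed diwalks sum to at most $c$, so $c^{\rm T}y\ge k+1$ on $Q$, a contradiction.

(ii) *On each $C_i$, the junctions of $J_{i-1}$ and $J_i$ alternate.* Suppose that a link $L$ of $C_i$ leads from $a\in J_i$ to a different junction $b\in J_i$. Replace the part $L'$ of $C_{i+1}$ from the end of $a$ to the start of $b$ by $L$, and merge $aLb$ into one junction. Junctions inside $L'$ are abolished, and their other occurrences stay in place without a marking.

The result is a ring with fewer junctions. Its weight is

$$c-\chi^{L'}+\sum_{a'\text{ abolished}}\chi^{a'}\le c,$$

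contrary to our choice. Two successive junctions from $J_{i-1}$ are excluded symmetrically. By (i), this proves alternation. In particular, all $J_i$ have the same size $m\ge1$.

(iii) *The set $J_i$ has the same cyclic order on $C_i$ and $C_{i+1}$.* Otherwise three junctions occur as $a_1,a_2,a_3$ on $C_i$ and as $a_1,a_3,a_2$ on $C_{i+1}$. Write $C[a,b]$ for the part of $C$ from the start of $a$ to the start of $b$. Then $C_i$ and $C_{i+1}$ together decompose into the three closed diwalks

$$C_i[a_1,a_2]\,C_{i+1}[a_2,a_1],\qquad C_i[a_2,a_3]\,C_{i+1}[a_3,a_2],\qquad C_i[a_3,a_1]\,C_{i+1}[a_1,a_3].$$

Since $2c\ge\sum_j\chi^{C_j}$, we get $2c^{\rm T}y\ge2k+2$ on $Q$, again a contradiction.

Now label $J_0$ in cyclic order by $(0,h)$, with $h$ even and taken modulo $2m$. For $i=1,\dots,K$, give the label $(i,h+1)$ to the successor of $(i-1,h)$ on $C_i$. By (ii), (iii), and induction, the successor of $(i,h+1)$ on $C_i$ is $(i-1,h+2)$, and the labels of $J_i$ increase by two along its cyclic order.

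The two labelings of $J_K=J_0$ therefore differ by a shift: $(K,h)$ and $(0,h-s)$ name the same junction, for a fixed odd $s$. So the ring has shape $T(m,s)$. Only $s$ modulo $2m$ matters, and the reflection $(i,h)\mapsto(-i,h)$ replaces $s$ by $-s$. Hence we can take $1\le s\le m$. □

### 3.3 Packings in Toroidal Grids

Fix $T=T(m,s)$ with $1\le s\le m$. The *load* of a family of diwalks at a node is the total number of their steps that leave this node. The load of a flow is its outflow. A family has *load at most $\lambda$* if this bound holds at every node.

**3.3 Lemma (Integral Packing)**
*There is an integer $\Delta\equiv m\pmod2$ with $|\Delta|\le m$ such that $b:=(\Delta,m)$ has the following property. For every $p\in\Gamma$, there are $k$ closed diwalks and a diwalk from $p+b$ to $p$ that together have load at most one. If $s=1$, one can take $\Delta=m$.*

**Proof.** Let $\gamma:=\gcd(s,2m)$. It is odd and divides $m$; put $m':=m/\gamma$. The multiples of $\gamma$ in $\mathbb Z_{2m}$ are the elements $js$ with $0\le j<2m'$, and $m's\equiv m\pmod{2m}$. Define $\sigma:\mathbb Z_{2m}\to\{\pm1\}$ by

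$$\sigma(js):=\begin{cases}-1,&0\le j<m',\\+1,&m'\le j<2m',\end{cases}\qquad\quad \sigma(h):=(-1)^{h\bmod\gamma}\quad\text{if }\gamma\nmid h.$$

Since $\gamma$ is odd, the values of $\sigma$ sum to zero. Thus $\xi(0):=0$ and $\xi(h)-\xi(h-1):=\sigma(h)$ define a function on $\mathbb Z$ with period $2m$.

Put $\delta(h):=\xi(h)-\xi(h-s)$. The difference $\delta(h)-\delta(h-1)=\sigma(h)-\sigma(h-s)$ equals $-2$ for $h\equiv0$, equals $2$ for $h\equiv m$, and vanishes otherwise. As $\delta$ sums to zero over a period,

$$\delta(h)=-1\quad(0\le h<m),\qquad\delta(h)=1\quad(m\le h<2m). \tag{2}$$

For $0\le j<k$, take the closed diwalk through the nodes $(\xi(h)+2j,h)$, $0\le h\le2m$. Take also the diwalk $P$ through $(\xi(h)+2k,h)$, $0\le h<m$, followed by one more step. The direction of this last step does not affect the load.

To compute the load, lift the family to the plane and consider all its translates under $\Lambda$. Put $\xi_e(h):=\xi(h-es)+eK$ for $e\in\mathbb Z$. At height $h$, the translates by $e(K,s)+\mathbb Z(0,2m)$ have steps leaving the positions

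$$\xi_e(h),\ \xi_e(h)+2,\ \dots,\ \xi_e(h)+2k-2.$$

By (2), one more step leaves $\xi_e(h)+2k$ exactly if $\delta(h-es)=-1$. The next such block starts at

$$\xi_{e+1}(h)=\xi_e(h)+2k+1-\delta(h-es).$$

So the blocks are disjoint, and the load is at most one.

Let the last step of $P$ be $l$, and put $\Delta:=1-\xi(m-1)$. Then $P$ has $m$ steps and displacement $(-\Delta,m)$, which is $-b$ in $\Gamma$. Translating the family proves the claim for all $p$. If $s=1$, then $\xi(m-1)=1-m$, and so $\Delta=m$. □

The second packing will be obtained from a flow. We use the standard decomposition of a circulation on a surface into level curves of a potential on the faces; see Seymour [1991] for the theory of dicycle packings on the torus.

**3.4 Lemma (Decomposition of Circulations)**
*Let $\lambda$ be a positive integer. Let $f\ge0$ be an integral circulation in $T$ whose values sum to $\lambda m$ on the $r$-arcs and to $\lambda m$ on the $l$-arcs. Then there are $\lambda$ closed diwalks that together have the same load as $f$.*

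**Proof.** Lift $f$ to the plane. The faces of the lifted grid are the points $(i,h)$ with $i+h$ odd. By flow conservation, there is an integral function $\phi$ on the faces such that, for every node $p=(i,h)$,

$$\phi(i+1,h)-\phi(i,h+1)=f(p,p+r),\qquad\phi(i,h+1)-\phi(i-1,h)=f(p,p+l). \tag{3}$$

These differences are $\Lambda$-periodic. Hence $\phi$ is the sum of a $\Lambda$-periodic function and a linear function $\psi$. When (3) is summed over $p\in\Gamma$, the periodic part cancels, leaving $mK\psi(1,-1)=mK\psi(1,1)=\lambda m$. So $\psi(i,h)=\lambda i/K$. Thus $\phi$ is invariant under $(0,2m)$ and increases by $\lambda$ under $(K,s)$.

Along each row, $\phi$ is non-decreasing and unbounded in both directions. For $j,h\in\mathbb Z$ there is therefore a unique node $(i,h)$ with

$$\phi(i-1,h)<j\le\phi(i+1,h).$$

By (3) and $f\ge0$, the corresponding node at height $h+1$ is $(i-1,h+1)$ if $j\le\phi(i,h+1)$, and $(i+1,h+1)$ otherwise. For fixed $j$, these nodes thus form an infinite diwalk $Z_j$.

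Each $Z_j$ is invariant under $(0,2m)$, and translation by $(K,s)$ maps $Z_j$ to $Z_{j+\lambda}$. The node $(i,h)$ lies on $\phi(i+1,h)-\phi(i-1,h)$ of the $Z_j$, which is its load under $f$. Projecting one period of each of $Z_1,\dots,Z_\lambda$ to $T$ gives the required family. □

**3.5 Lemma (Fractional Packing)**
*Let $b$ be as in Lemma 3.3, with $\Delta=m$ if $s=1$.*

*(i) If $s\ge3$ and $2m\ge K+s$, then for some $\lambda\ge1$ there are at least $\lambda(k+1)$ closed diwalks with load at most $\lambda$.*

*(ii) Otherwise there are $2k$ closed diwalks, a diwalk from $0$ to $b$, and a diwalk from $b$ to $2b$ that together have load at most two.*

**Proof.** (i) Put $j:=\lfloor2m/(K+s)\rfloor\ge1$ and $\lambda:=2m-js$. The vector $(-jK,\lambda)$ lies in $\Lambda$, and $jK\le\lambda$. So $T$ has a closed diwalk with $\lambda$ steps. Its $mK$ translates have load $\lambda$. Since $K+s$ is even, $2m\le(j+1)(K+s)-2$, and hence

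$$2mK-2\lambda(k+1)=js(K+1)-2m\ge jK(s-1)-K-s+2\ge(s-2)(K-1)>0.$$

(ii) Choose a diwalk $W$ through nodes $(\eta_h,h)$, $0\le h\le2m$, with $\eta_0=0$, $\eta_m=\Delta$, $\eta_{2m}=2\Delta$, and $|\eta_{h+1}-\eta_h|=1$. Its halves lead from $0$ to $b$ and from $b$ to $2b$.

Assume first that $\Delta\ge0$, and put

$$I:=\{(j,-1):0<j<2\Delta,\ j\text{ odd}\}.$$

We claim:

(a) The $\Delta$ points of $I$ are distinct in $\Gamma$.

(b) The diwalk $W$ uses no arc twice and uses no $l$-arc that leaves $I$.

If $s=1$, then $\tau:=(-2,0)$ satisfies $r=k\tau$ and $l=(k+1)\tau$ in $\Gamma$. So $\tau$ generates $\Gamma$ and has order $mK$, which gives (a). As $\Delta=m$, the diwalk $W$ has only $r$-steps. They leave the nodes $hk\tau$, $0\le h<2m$, which are distinct because $2mk<mK$. This gives (b).

In the remaining case, $K>2m-s\ge m$. Then every non-zero $(i,h)\in\Lambda$ satisfies

$$|i|>h\quad\text{if }0<h<2m,\qquad\quad |i|>2m\quad\text{if }h=0. \tag{4}$$

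Indeed, for $0\le h<2m$ the number $i$ is a non-zero multiple of $K$. If $|i|=K$, then $h\in\{s,2m-s\}$, and otherwise $|i|\ge2K>2m$.

Statement (a) and the first half of (b) follow at once from (4). Now suppose that $(\eta_h,h)$, with $h<2m$, equals $(j,-1)\in I$ in $\Gamma$. If $h\le2m-2$, apply (4) to $(\eta_h-j,h+1)$ and $(j-\eta_h,2m-h-1)$ to get

$$|\eta_h-j|>\max\{h+1,\ 2m-h-1\}.$$

This contradicts the bounds $\eta_h-j<h$ and $j-\eta_h\le2\Delta-1-\eta_h\le2m-h-1$. If $h=2m-1$, then $\eta_h=2\Delta\pm1$, so $0\le\eta_h-j\le2m$. By (4), $\eta_h=j=2\Delta-1$, and the last step of $W$ is $r$. This proves (b).

Place one unit of flow on every arc of $T$. At each node of $I$, move the unit from the outgoing $l$-arc to the outgoing $r$-arc. By (a), the resulting flow $g$ is non-negative, and it has load two. The change at $(j,-1)$ moves one unit of inflow from $(j-1,0)$ to $(j+1,0)$. These changes telescope, so $g$ has the same divergence as $W$. By (b), $f:=g-\chi^W$ is a non-negative circulation. Its totals on the $r$-arcs and the $l$-arcs are

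$$(mK\pm\Delta)-(m\pm\Delta)=2km.$$

Lemma 3.4 with $\lambda=2k$ supplies the closed diwalks.

If $\Delta<0$, then $s\ne1$, so (4) holds. Both (4) and Lemma 3.4 are symmetric in $r$ and $l$, and the mirror image of the argument applies. □

### 3.4 Separation

The packings translate directly into validity proofs.

**3.6 Theorem (Odd Cycle Inequalities Are 3-Node Inequalities)**
*Let $D_n=(V,A)$ be the complete digraph on $n\ge3$ nodes. Let $F_0,\dots,F_{2k}\subseteq A$ be such that every $F_{i-1}\cup F_i$ contains a dicycle. Then there are nodes $u,v,w$, not necessarily distinct, such that (1) is valid for each of*

$$Q_{vu},\qquad Q_{wv},\qquad Q_{uv}\cap Q_{vw}.$$

*In particular, (1) is a 3-node inequality.*

**Proof.** If (1) is valid for $Q$, any nodes will do. Otherwise take the ring of Lemma 3.2, with weight $c$ and shape $T$. It suffices to prove $c^{\rm T}y\ge k+1$.

For $p\in\Gamma$, let $t(p)\in V$ be the first node of the junction $p$. Replace each step of a diwalk in $T$ by the junction that it leaves, followed by its link. A diwalk from $p$ to $q$ becomes a diwalk from $t(p)$ to $t(q)$ in $D_n$, with at least one arc. A family with load at most $\lambda$ becomes a family of total length at most $\lambda c^{\rm T}y$.

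In case (i) of Lemma 3.5, this would make (1) valid for $Q$. So case (ii) applies. Put $u:=t(0)$, $v:=t(b)$, and $w:=t(2b)$. Lemma 3.3 with $p=0$ gives $c^{\rm T}y\ge k+1$ on $Q_{vu}$, and with $p=b$ it gives the same bound on $Q_{wv}$. Lemma 3.5 (ii) gives $2c^{\rm T}y\ge2k+2$ on $Q_{uv}\cap Q_{vw}$.

Finally, let $\prec$ be an order on a three-element set $U\supseteq\{u,v,w\}$. If $u\preceq v$, then $Q_\prec\subseteq Q_{vu}$. If $v\preceq w$, then $Q_\prec\subseteq Q_{wv}$. Otherwise $w\prec v\prec u$, and $Q_\prec\subseteq Q_{uv}\cap Q_{vw}$. So (1) is valid for $H_U$. □

Together with Lemma 3.1, this yields

**3.7 Corollary (Separation of Odd Cycle Inequalities)**
*The relaxation $R_3$, which has an extended formulation of size $O(n^6)$, satisfies all odd cycle inequalities of $\mathfrak G$ and all odd cycle of diwalk inequalities. A common superclass of the two families can be separated in polynomial time.*

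The algorithm returns a violated 3-node inequality, which need not itself have the form (1).

The result also applies to the linear ordering polytope, a face of $P_{\rm ASP}$. There the constraints $y_{uv}+y_{vu}=1$ and the 3-dicycle inequalities make $y$ satisfy the triangle inequality. Every dipath from $u$ to $v$ then has length at least $y_{uv}$. By Theorem 3.6, each inequality (1) follows from the standard relaxation of the linear ordering problem after branching on at most two variables, $x_{uv}$ and $x_{vw}$.

The odd cycles of diwalks in Theorem 2.1 correspond to the smallest grid $T(1,1)$. This is the odd double circuit, one of the obstructions to exact dicycle packing found by Guenin & Thomas [2011]. The next section shows that larger grids give inequalities that the smallest one does not imply.

## 4 Odd Cycles in Circulant Digraphs

We show in this section that $R_3$ cannot be replaced by $R_2$ in Corollary 3.7. This also proves that the corollary is strictly stronger than Theorem 2.1, because of the following observation.

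**4.1 Proposition (Two-Node Inequalities)**
*Every odd cycle of diwalk inequality is valid for $R_2$. Moreover, $R_2\subseteq\operatorname{conv}\{x\in Q:x_{uv}\in\{0,1\}\}$ for every arc $uv$.*

**Proof.** An odd cycle of diwalk inequality reads $c^{\rm T}y\ge k+1$, where $c$ is the weight of the ring whose junctions are the non-empty $P_i$. If some $P_i$ is empty, the inequality is valid for $Q$, as in step (i) of Lemma 3.2. Otherwise the ring has shape $T(1,1)$, in which $l=-r$. The diwalk $P$ in the proof of Lemma 3.3 is then a single step of either direction. So the inequality is valid for both $Q_{uv}$ and $Q_{vu}$, where $u=t(0)$ and $v=t(r)$.

For the second claim, note that $x_{uv}=0$ on $Q_{uv}$. A point of $Q_{vu}$ stays in $Q$ when $x_{uv}$ is changed to zero or to one, and it lies between these two points. □

**4.2 Theorem (Two Nodes Do Not Suffice)**
*Let $m\ge3$, $k\ge2m$, $\gcd(m,k+1)=1$, and $n\ge2m(2k+1)$. Then some point of $R_2$ violates the inequality of an odd cycle of length $2k+1$ in $\mathfrak G$. In particular, with $m=3$ and $k=6$, this happens for every $n\ge78$.*

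**Proof.** Put $N:=mK$ and choose distinct nodes $p^-,p^+$ for $p\in\mathbb Z_N$. Let $S$ consist of the junction arcs $p^-p^+$, which we denote simply by $p$, and the links $p^+(p+k)^-$ and $p^+(p+k+1)^-$.

Let $J_i$ consist of the junctions $p\equiv ik\pmod K$. The sets $J_{i-1}$ and $J_i$ and the links between them form a dicycle $C_i$. The acyclic sets $F_i:=C_i\setminus J_{i-1}$ partition $S$ and form an odd cycle of $\mathfrak G$. Its inequality is $y(S)\ge k+1$.

We only consider points with $y=0$ on the links and $y=1$ outside $S$. They are given by their values $y_p$ on the junctions.

The junctions of a diwalk in $S$ lift to an increasing sequence of integers with gaps $k$ (*short*) and $k+1$ (*long*). Suppose that a closed diwalk has $\ell$ junctions, $a$ short gaps, and total gap $jN$. Then

$$\ell(k+1)=jN+a,\qquad\text{and hence}\qquad a\equiv jm\pmod{k+1}. \tag{5}$$

For $j=1$ this gives $a\ge m$ and $\ell\ge2m$, and for $j\ge2$ it gives $\ell>2m$. So the *uniform point* $y_p=1/(2m)$ lies in $Q$. It has $y(S)=k+\frac12$.

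A *window* is a set $[p,p+k]$ of $k+1$ consecutive junctions. Every dicycle meets every window. Taking for $(y_p)$ the incidence vector of a window therefore gives a point of $P_{\rm ASP}$.

*Claim. For distinct $u,v$, one of $Q_{uv}$ and $Q_{vu}$ contains a point of our form with $y(S)<k+1$.*

If $uv$ is a link, the uniform point lies in $Q_{vu}$, and symmetrically if $vu$ is a link. So assume that neither is. Then every dipath of $S$ between $u$ and $v$ contains a junction.

Minimize $\sum_py_p$ over $y_p\ge0$, subject to all dicycles and all $(u,v)$-dipaths of $S$ having length at least one. Entries can be truncated at one, so an optimum below $k+1$ proves the claim. Suppose that the optimum is at least $k+1$. The uniform point shows that an optimal dual solution must give positive weight to some $(u,v)$-dipath $P$. A window that meets all $(u,v)$-dipaths is an optimal primal solution. By complementary slackness, *it contains exactly one junction of $P$*.

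Let $p_1<\dots<p_\ell$ be the lifted junctions of $P$. The first junctions of any two $(u,v)$-dipaths differ by at most one modulo $N$, and so do the last junctions. The window $[p_1-2,p_1+k-2]$ therefore meets all these dipaths. Since $P$ cannot meet it a second time,

$$p_\ell\le p_1+N-3.$$

Lift any $(u,v)$-dipath so that it starts in $[p_1-1,p_1+1]$. Because $p_\ell+1-N<p_1-1$, it ends at $p_\ell-1$ or later. If $P$ had a short gap from $p_i$ to $p_{i+1}$, the window $[p_i,p_{i+1}]$ would thus meet all $(u,v)$-dipaths and contain two junctions of $P$. So all gaps of $P$ are long.

If the claim fails, the same argument gives a $(v,u)$-dipath with only long gaps and total gap at most $N-3$. The two dipaths form a closed diwalk with at most two short gaps and total gap at most $2(N-3)+2(k+1)<3N$. In (5) we then have $j\in\{1,2\}$ and $a\le2$. This contradicts $3\le jm\le k$ and proves the claim.

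The incidence matrix of the $N$ windows is a circulant with eigenvalues $1+\zeta+\dots+\zeta^k$, where $\zeta^N=1$. It is non-singular because $\gcd(k+1,N)=1$. Hence the windows span an $(N-1)$-simplex in the hyperplane $\sum_py_p=k+1$, with barycenter $y_p=(k+1)/N$.

By the claim, each $H_{\{u,v\}}$ contains a pyramid over this simplex with apex in $\sum_py_p<k+1$. For small $\varepsilon>0$, the point $y_p=(k+1)/N-\varepsilon$ lies in all of these finitely many pyramids. It belongs to $R_2$ and violates $y(S)\ge k+1$. □

The point $x$ just constructed is a convex combination of incidence vectors of subsets of $S$, and every dicycle of $S$ has at least $4m$ arcs. So $x$ also satisfies every cut derived from the bounds and the dicycle inequalities with fewer than $4m$ arcs. For large $m$, this includes the cuts that Caprara & Fischetti [1996] obtain from dicycles of any fixed maximum length. We do not claim that $y(S)\ge k+1$ defines a facet of $P_{\rm ASP}$.

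## 5 Möbius Ladders with Arc Repetition

In (1), an arc is counted once for each $F_i$ that contains it. The original Möbius ladder inequalities count every arc only once. We show that this difference makes separation hard.

With cyclic indices, a *Möbius ladder* in the sense of Grötschel, Jünger & Reinelt [1985] is a union $M$ of distinct dicycles $C_0,\dots,C_{2k}$ with the following properties.

(M1) The dicycles $C_i$ and $C_{i+1}$ share a dipath $P_i$.

(M2) For every $j$, deleting one arbitrary arc from each of $P_{j+1},P_{j+3},\dots,P_{j+2k-1}$ leaves $C_j$ as the only dicycle of $M$.

(M3) A largest acyclic subset of $M$ has $|M|-k-1$ arcs.

Its inequality is $y(M)\ge k+1$. By (M2), some $k+1$ arcs meet all dicycles of $M$. So (M3) fails exactly if at most $k$ arcs do.

We encode a formula with three literals per clause. First choose integers, called *marks*, in the following increasing order. Successive marks differ by five or six, as the prescribed parities require.

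1. The mark $\alpha_0:=0$.
2. For each variable $z$ in turn: an odd mark $a_z$; a *literal mark* for each occurrence of $z$, even if the occurrence is positive and odd if it is negated; and an even mark $b_z$.
3. One even *guard* per clause, an odd mark $\alpha_1$, one odd guard per clause, an even mark $\alpha_2$, and one more even guard per clause.

Let $K=2k+1$ exceed the last mark by five or six. Each clause owns three literal marks and three guards. Arrange these six marks in any cyclic order.

Take disjoint arcs $e_i$, $i\in\mathbb Z_K$. The dicycle $C_i$ consists of $e_{i-1}$, a *forward path* to the tail of $e_i$, the arc $e_i$, and a *backward arc* to the tail of $e_{i-1}$. A forward path is a single arc unless it is routed through a *connector*, in which case it has one private arc before and one after the connector. The connectors are:

- a new arc $q$, shared by $C_{\alpha_0}$, $C_{\alpha_1}$, and $C_{\alpha_2}$;
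- for each variable $z$, a new arc $q_z$, shared by $C_{a_z}$ and $C_{b_z}$;
- whenever $i'$ follows $i$ among the marks of a clause, a new node, shared by $C_{i+1}$ and $C_{i'}$.

Each $C_i$ has at most one connector. The connector nodes join the six arcs $e_i$ of each clause into a *clause dicycle*. Put $M:=\bigcup_iC_i$ and $P_i:=\{e_i\}$.

**5.1 Lemma (Ladders from Formulas)**
*The arc set $M$ satisfies (M1) and (M2). It satisfies (M3) if and only if the formula is unsatisfiable.*

**Proof.** (M1) is clear. Every dicycle of $M$ contains some arcs $e_i$. From one of them to the next, it either follows a single forward path or backward arc (a *local move*), or changes between two forward paths at a connector (a *jump*).

A jump starts within distance one of a mark and ends within distance one of another mark. Two jumps can be consecutive only at the mark of a clause, and then both belong to its clause dicycle. Hence a dicycle without local moves is a clause dicycle. In any other dicycle, the two ends of a maximal run of jumps have indices at cyclic distance at least three.

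To check (M2), delete $e_{j+1},e_{j+3},\dots,e_{j+2k-1}$, where $0\le j\le2k$. The surviving indices are those $i\ge j$ with the parity of $j$ and those $i<j$ with the opposite parity. The guards of a clause are even, odd, and even in increasing order, so no clause dicycle survives. The only local moves left are those between $e_{j-1}$ and $e_j$. A maximal run of jumps would need both its ends among these two arcs, which is impossible. Thus only $C_j$ remains.

Now let a set $F$ of at most $k$ arcs meet all $2k+1$ dicycles $C_i$. The arc $q$ lies on three of them, the arcs $e_i$ and $q_z$ lie on two, and all other arcs lie on one. Counting shows that $q\in F$ and that $F\setminus\{q\}$ is a perfect matching in the following graph. Its nodes are the $C_i$ with $i\notin\{\alpha_0,\alpha_1,\alpha_2\}$, and its edges are the pairs $e_i=C_iC_{i+1}$ and $q_z=C_{a_z}C_{b_z}$ between these nodes. Conversely, every perfect matching gives such a set $F$.

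Without the edges $q_z$, this graph consists of three paths. They have a unique perfect matching, which uses the odd $e_i$ on the first and third path and the even $e_i$ on the second. The only cycles of the graph are the disjoint alternating cycles closed by the edges $q_z$. All perfect matchings arise by switching along some of them.

Call $z$ true if $q_z\in F$. This identifies the sets $F$ with the truth assignments. No $F$ contains the arc of a guard, and $F$ contains the arc of a literal mark exactly if the literal is true. Thus $F$ meets all clause dicycles if and only if the assignment satisfies the formula.

It remains to see that $F$ meets every dicycle with a local move. Suppose that a dicycle of $M\setminus F$ moves locally between $e_{i-1}$ and $e_i$. Then $F$ meets $C_i$ in a connector arc. In this case $C_{i+1}$ has no connector, so $e_{i+1}\in F$. But $e_i$ can be reached only through the connector of $C_i$ or from $e_{i+1}$, a contradiction. □

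**5.2 Theorem (Separation of Möbius Ladder Inequalities with Arc Repetition)**
*Unless $\mathcal P=\mathcal{NP}$, no class of inequalities that are valid for $P_{\rm ASP}$ and include $y(M)\ge k+1$ for all $M$ with (M1)–(M3) can be separated in polynomial time. This holds even if only those ladders are required in which one arc lies on three of the $C_i$ and every other arc lies on at most two.*

**Proof.** Suppose that such a class has a polynomial separation algorithm. Given a formula, construct $M$, let $D_n$ be the complete digraph on its nodes, and put

$$X:=\{x\in P_{\rm ASP}:y(M)\le k+\tfrac12\}.$$

If the formula is satisfiable, Lemma 5.1 gives an acyclic set $B\subseteq M$ with $|M\setminus B|\le k$. Then $X$ contains $(1-\varepsilon)\chi^B+\varepsilon P_{\rm ASP}$ for $\varepsilon:=1/(2|A|)$. Since $P_{\rm ASP}$ contains the origin and the unit vectors, $\operatorname{vol}(X)\ge\varepsilon^{|A|}/|A|!$.

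Apply Theorem 2.3 with $\nu$ equal to half this bound. The routine first tests $y(M)\le k+\frac12$, then calls the separation algorithm, and accepts if it finds no violation. If a point is accepted, then $y(M)\ge k+1$ is not in the class. So (M3) fails, and the formula is satisfiable. Otherwise $\operatorname{vol}(X)\le\nu$, and the formula is unsatisfiable. This decides 3-SAT in polynomial time. □

Müller [1996] proved that separating the fence inequalities is $\mathcal{NP}$-hard. Such a result leaves room for a tractable superclass, as the clique inequalities of the stable set polytope show. Theorem 5.2 excludes this for Möbius ladders.

One case remains open. If every arc lies on at most two of the $C_i$, then $y(M)\ge k+1$ is a $\{0,\frac12\}$-Chvátal-Gomory cut. Corollary 3.7 covers it when only successive dicycles share arcs, whatever the pattern of their intersections: take $F_i:=C_i\setminus C_{i-1}$. We do not know whether a superclass is tractable when non-successive dicycles may share arcs as well.
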